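# Distributionally Robust Reserve Prices With Arbitrarily Many Known Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic reserve prices in a second-price auction with iid private values, when the seller knows $K$ moments of the value distribution and maximizes worst-case revenue. Suzdaltsev (2020) showed that her own valuation is an optimal reserve for $K\le2$, and asked how many moments rule this out. With unbounded values, no number does. For any number of bidders, any mean above the seller's valuation and any positive variance, her valuation remains optimal for every $2\le K\le\infty$, provided the higher moments grow fast enough. For a seller with zero valuation who knows *all* moments of a sufficiently dispersed lognormal distribution, every positive reserve is strictly worse than none. Now suppose values are at most $h$ times their mean, the seller's valuation is zero, and the number of bidders is fixed. Then order $\sqrt{h\ln h}$ moments are necessary and sufficient to ensure that she prefers a positive reserve whenever one would multiply her true revenue by a given factor greater than one.

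Keywords: Robust mechanism design; Reserve prices; Moment problems; Lognormal distribution

JEL codes: D44, D82

## 1 Introduction

A seller who knows the distribution of values typically gains by setting a reserve price above her own valuation $c$ (Myerson, 1981; Riley and Samuelson, 1981). Suzdaltsev (2020) shows that this gain disappears for a worst-case seller who knows only the mean and a bound on either the values or their variance. With two or more bidders, $r=c$ is then a maxmin reserve price.

How much more can the seller know before this conclusion must fail? The last section of that paper asks for the least number $\underline K$ of known moments that keeps the optimal prices away from $c$, and whether $\underline K=3$. It identifies knowing all moments with knowing the distribution.

We read the question as asking for a number that works whatever the values of the moments are. A point mass is then a trivial counterexample, since all reserves below it are equivalent. The interesting cases are those in which a reserve would be valuable under the true distribution and yet strictly lowers the seller's guarantee.

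Our first main result determines the order of $\underline K$ when values lie in $[0,\overline v]$ and $c=0$. Fix the number of bidders and a factor $\gamma>1$, and let $\overline v$ be at most $h$ times the mean. With a small multiple of $\sqrt{h\ln h}$ known moments, zero can be the *unique* maxmin price although a well-chosen reserve would multiply the true revenue by $\gamma$. With a large multiple of $\sqrt{h\ln h}$ moments, this cannot happen.

Our second main result concerns unbounded values. For every number of bidders, every mean above $c$ and every positive variance, $r=c$ stays maxmin when the seller also learns any number of higher moments, or all of them, as long as these moments grow fast enough. The required growth depends on those parameters. Sufficiently dispersed lognormal distributions qualify. So do certain arbitrarily small contaminations of the uniform distribution.

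Like Suzdaltsev, we answer each deviation from $r=c$ with a *threat distribution*. His threats come from an explicit solution of Nature's problem, which we do not have. Instead, we start from any distribution that is nearly worst-case at $r=c$ and pool its lowest values into an atom at the new reserve. This removes the benefit of the reserve, but it lowers every moment after the first. The main task is to restore all these moments exactly without raising revenue. Nature does so by putting the lost variance into a thin upper tail, where two bidders rarely meet. Still larger values absorb the errors in the remaining moments.

### 1.1 Related literature

The closest paper is Suzdaltsev (2020), from which we take the model, the question and the use of threat distributions. He and Li (2022) argue in a similar indirect way when the correlation of values is unknown. Koçyiğit et al. (2020) and Che (2019) obtain low reserves with known means and arbitrary correlation. Bachrach and Talgam-Cohen (2022) find the optimal random reserve for iid values with known mean and support. None of these papers treats higher moment constraints.

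For a single buyer, Carrasco et al. (2018) characterize the optimal mechanism under finitely many moments, and van Eck, Kleer and van Leeuwaarden (2024) find the maxmin price given the mean, variance and support. Cristi, Russo and Zhang (2026) show that knowing the entire moment sequence can leave a decision maker arbitrarily far from the full-information benchmark in several problems, including pricing. A bound of that kind does not say which decision is optimal. Our examples identify the exact maxmin decision, which requires excluding even arbitrarily small gains from a reserve.

Several of our tools are classical. The lognormal distribution is not determined by its moments (Heyde, 1963), an observation going back to Stieltjes. Rapidly growing sequences are moment sequences (Boas, 1939; Bisgaard and Sasvári, 1997; Katkova and Vishnyakova, 2006). Pooling low values is the lower censorship of information design (see Kolotilin, Mylovanov and Zapechelnyuk, 2022). Matching moments by duality with polynomial inequalities is standard in statistics (see Wu and Yang, 2019).

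### 1.2 Organization of the paper

Section 2 sets out the model. Section 3 treats bounded values and develops two criteria that are reused in Section 4 for unbounded values. Section 5 concludes. Three technical lemmas are proved in the Appendix.

## 2 The model

One object is sold to $n\ge2$ bidders in a second-price auction with a deterministic reserve $r\ge0$. Values are iid on a known interval $I$, which is either $[0,\overline v]$ or $[0,\infty)$. Bidders bid their values. As in Suzdaltsev (2020), the object is sold if the highest value strictly exceeds $r$. Otherwise the seller receives her valuation $c$.

The true distribution $F_0$ has mean $m>c\ge0$. The seller knows its moments $m_k$ for $k\le K$, where $2\le K\le\infty$. Equivalently, she knows $L(P):=\mathbb E_{F_0}P(v)$ for polynomials $P$ of degree at most $K$. A distribution $G$ on $I$ *represents* a linear functional if $\mathbb E_GP$ equals that functional on these polynomials. Nature chooses from the set $\Delta$ of distributions that represent $L$.

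Write $S_F=1-F$, and let
$$g(p)=1-(1-p)^n-np(1-p)^{n-1},\qquad J_x(F)=\int_x^\infty g(S_F(v))\,dv .$$
Here $g(S_F(v))$ is the probability that the second-highest value $v_{(2)}$ exceeds $v$. Expected revenue is
$$R(F,r)=c+(r-c)\bigl(1-F(r)^n\bigr)+J_r(F).\tag{1}$$
A *maxmin price* maximizes the guarantee $\underline R(r):=\inf_{F\in\Delta}R(F,r)$. Prices below $c$ do weakly worse than $c$ at every profile of values. A seller who knew $F_0$ could earn $\Pi(F_0):=\sup_rR(F_0,r)$.

Measures are nonnegative, $|\beta|$ denotes the total mass of $\beta$, and $\delta_x$ is the point mass at $x$. Put $\bar p=1/(n-1)$.

**Lemma 1.** *The function $g$ is increasing and $n$-Lipschitz, and $p^2\le g(p)\le n^2p^2$. On $[0,\bar p]$ it is convex and $g(p)\ge n^2p^2/24$. On $[\bar p,1]$ we have $g(p)\ge\max\{p,1/6\}$.*

## 3 Known moments and upper bound on values

### 3.1 The result

**Theorem 1 (Main result I).** *Let $c=0$ and $I=[0,\overline v]$. Fix $n\ge2$ and $\gamma>1$. There are constants $C_1,C_2>0$, depending only on $n$ and $\gamma$, such that the following holds for all sufficiently large $h$.*

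1. *If $2\le K\le C_1\sqrt{h\ln h}$, there are $\overline v$ and $F_0$ with $\overline v/m\le h$ such that $R(F_0,0)\le\Pi(F_0)/\gamma$ and zero is the unique maxmin price.*
2. *If $K\ge C_2\sqrt{h\ln h}$, then $\sup_r\underline R(r)>\Pi(F_0)/\gamma$ for every $F_0$ with $\overline v/m\le h$. In particular, if $R(F_0,0)\le\Pi(F_0)/\gamma$, no price in a neighborhood of zero is maxmin.*

The rate has a simple explanation. Near zero, $K$ moments resolve values only down to the scale $\overline v/K^2$. A valuable reserve can be as low as order $m/\ln h$, because most of the mean may sit in an equal-revenue tail that yields little revenue. The threshold is where these two scales meet.

### 3.2 The proof

We first give a criterion for $c$ to be maxmin, valid for any $c$ and either choice of $I$. We then verify it on an example in two steps: the first bounds what Nature can do at $r=0$, and the second constructs her threats. Uniqueness is proved in Section 3.3, and part 2 in Section 3.4.

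**Lemma 2.** *Let $F\in\Delta$ and $c<r\le\mathbb E_F[v\mathbf 1_{v\le T}]$. There are a distribution $F^r$ on $I\cap[r,\infty)$, a number $q\in[0,1]$ and a measure $\beta$ on $[0,T]$ such that:*

- *(a) $R(F^r,r)\le R(F,c)$;*
- *(b) $S_{F^r}=\min\{S_F,1-q\}$ on $[r,\infty)$, and $\mathbb E_{F^r}\min\{v,T\}=\mathbb E_F\min\{v,T\}$;*
- *(c) $F^r$ represents $L(P)-\int P''d\beta$, and $|\beta|\ge\frac12\mathbb E_F(r-v)_+^2$.*

**Proof.** If $F$ has no mass below $r$, take $F^r=F$, $q=0$ and $\beta=0$. Otherwise write $v=Q(U)$, where $Q$ is the quantile function of $F$ and $U$ is uniform. The integral $\int_0^q(Q-r)$ is negative for small $q>0$ and nonnegative at $q=F(T)$. So it vanishes at some $q\in(0,F(T)]$. Call a bidder *pooled* if $U\le q$. Pooled values are at most $T$ and have mean $r$, and all other values exceed $r$. Let $F^r$ replace each pooled value by $r$. This gives (b).

For (a), condition on the set of pooled bidders. If at least two bidders are unpooled, the two auctions have the same price. If exactly one is unpooled, the new auction earns $r$. The old one then earns at least the value of any given pooled bidder, which has mean $r$. If all are pooled, the new auction earns $c$ and the old one at least $c$.

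For (c), Taylor's formula expresses $P(v)-P(r)-P'(r)(v-r)$ as the integral of $P''$ against a measure of mass $(v-r)^2/2$ lying between $r$ and $v$. Integrate over the pooled values. The linear term drops out. $\square$

**Proposition 1.** *Suppose there are numbers $\mu>c$, $\bar R>\underline R(c)$ and $T,b,\kappa>0$ with the following properties.*

- *(A) Every $F\in\Delta$ has $\mathbb E_F[v\mathbf 1_{v\le T}]\ge\mu$.*
- *(B) Let $F\in\Delta$ have $R(F,c)\le\bar R$, and let $r\in(c,\mu]$. Take $F^r$ and $\beta$ from Lemma 2, and put $x=\min\{v\ge r:S_{F^r}(v)\le\bar p\}$. If $\beta\neq0$, then $L(P)+\frac b{|\beta|}\int P''d\beta$ is represented by some $G$ with $S_G\le S_{F^r}$ on $[r,x]$ and $J_x(G)\le J_x(F^r)-\kappa$.*
- *(C) $\underline R(r)<\underline R(c)$ for all $r>\mu$.*

*Then $c$ is a maxmin price.*

**Proof.** Take $F$ and $r$ as in (B). Put $\eta=|\beta|/(|\beta|+b)$ and define the threat
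$$\hat F_r=(1-\eta)F^r+\eta G,$$
with $\hat F_r=F^r$ if $\beta=0$. By Lemma 2(c), the terms involving $\beta$ cancel, so $\hat F_r\in\Delta$. On $[r,x]$ we have $S_{\hat F_r}\le S_{F^r}$. On $[x,\infty)$ both $S_{F^r}$ and $S_G$ are at most $\bar p$, where $g$ is convex. By (1) and Lemma 2(a),
$$\underline R(r)\le R(F^r,r)-\eta\kappa\le R(F,c)-\kappa\frac{|\beta|}{|\beta|+b}.\tag{2}$$
Letting $R(F,c)$ tend to $\underline R(c)$ gives $\underline R(r)\le\underline R(c)$. Condition (C) covers the higher prices. $\square$

#### 3.2.1 First step

Let $c=0$ and set
$$H=400\gamma n^2,\qquad \xi=\frac1{100nH},\qquad T=\frac H\xi,\qquad\mu=1-3\xi,\qquad b=\frac{4n^2T}{\xi^2}.$$
Let $u$ be large, and put $\tau=u^{-5/2}$ and $\overline v=K^2u$. In this construction, $o(1)$ denotes a quantity that tends to zero as $u\to\infty$, *uniformly in $K\ge2$*. At the end we fix $u$ as a function of $n$ and $\gamma$ alone.

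Let $Z$ be the distribution on $[u,\overline v]$ with density proportional to $v^{-2}$. Its density is at least $u/v^2$, and $S_Z(v)\le\min\{1,u/v\}$. The example is
$$F_0=(1-\tau)B_0+\tau Z,\qquad B_0=\Bigl(1-\frac1H\Bigr)\delta_0+\frac1H\delta_H .$$
The weight $\tau$ is chosen so that $\tau u^2\to0$ and $\tau u^3\to\infty$. As a result, the tail $Z$ is too light to conceal the first two moments of the body $B_0$, but heavy enough to conceal all the others.

**Lemma 3.** *(a) There is a polynomial $D$ of degree at most $K/2-1$ with $0\le D(v)\le\min\{1,9u/v\}$ on $[0,\overline v]$, and $|D(z)|\ge1-|z|/(12u)$ for complex $|z|\le u$.*

*(b) There is an absolute constant $C$ such that $\max_{[0,u/2]}|P'''|\le Cu^{-3}\,\mathbb E_Z|P|$ for every polynomial $P$ of degree at most $K$.*

For $y\ge H$, the polynomial $P_y(v)=v(1-v/y)D(v)^2$ has degree at most $K$. On $[0,\overline v]$ it satisfies $-81u^2/y\le P_y(v)\le v\mathbf 1_{v\le y}$. So every $F\in\Delta$ has
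$$\mathbb E_F[v\mathbf 1_{v\le y}]\ge L(P_y)\ge(1-\tau)\Bigl(1-\frac Hy\Bigr)D(H)^2-\frac{81\tau u^2}y=1-\frac Hy-o(1).$$
Take $y=T$ and $y=2H$. The second choice gives $\int_0^{2H}S_F\ge1/3$ for large $u$. Using $g(p)\ge p^2$ and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E_F[v\mathbf 1_{v\le T}]\ge1-2\xi\quad\text{for all }F\in\Delta,\qquad\underline R(0)\ge\frac1{18H}.\tag{3}$$
In particular, (A) holds.

Since $g(p)\le n^2p^2$, we have $R(F_0,0)\le2n^2/H+4n^2\tau^2u\le3n^2/H$. Also $R(F_0,H/2)\ge(1-\tau)/2\ge1/3$. Hence
$$R(F_0,0)\le\Pi(F_0)/\gamma,$$
and we may take $\bar R=1/10$.

Finally, $m\ge\tau\mathbb E_Zv\ge2\tau u\ln K$, so
$$\frac{\overline v}m\le\frac{K^2}{2\tau\ln K}.$$
The right side increases in $K\ge2$. Once $u$ is fixed, it is at most $h$ whenever $K\le\sqrt{\tau h\ln h}$ and $h$ is large. We take $C_1=\sqrt\tau$.

#### 3.2.2 Second step

The next lemma lets Nature replace the body by any bounded distribution with the right mean and second moment.

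**Lemma 4.** *Fix $X\ge H$. For all large $u$ and all $K\ge2$ the following holds. Let $B$ be a distribution on $[0,X]$, and let $\alpha,\beta$ be measures on $[0,X]$ of mass at most $X$. Suppose that*
$$\ell(P):=(1-\tau)(\mathbb E_{B_0}P-\mathbb E_BP)+\int P'd\alpha+\int P''d\beta$$
*vanishes on polynomials of degree at most two. Then $L(P)+\int P'd\alpha+\int P''d\beta$ is represented by some $G$ with $S_G(v)\le S_B(v)+2\tau\min\{1,u/v\}$.*

**Proof.** Subtract from $P$ its quadratic Taylor polynomial at zero. This shows that $|\ell(P)|\le C_X\max_{[0,X]}|P'''|$, where $C_X$ depends only on $X$. By Lemma 3(b), $|\ell(P)|\le\tau\mathbb E_Z|P|$ for large $u$ and $\deg P\le K$. The Hahn–Banach theorem in $L^1(Z)$ gives a function $\psi$ with $|\psi|\le1$ and $\ell(P)=\tau\mathbb E_Z[\psi P]$ for these $P$. Take $G=(1-\tau)B+\tau(1+\psi)Z$. It is nonnegative, and it has mass one because $\ell(1)=0$. $\square$

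We use only binary bodies. Let $B(y,s_1,s_2)$ put mass $s_1^2/s_2$ at $y+s_2/s_1$ and the rest at $y$. Under it, $\mathbb E(v-y)=s_1$ and $\mathbb E(v-y)^2=s_2$. For $r\ge y$, the distribution $G$ of Lemma 4 satisfies, uniformly in $r$,
$$S_G(r)\le\frac{s_1^2}{s_2}+o(1),\qquad rS_G(r)\le s_1+\frac{ys_1^2}{s_2}+o(1),\qquad J_r(G)\le\frac{2n^2s_1^3}{s_2}+o(1).\tag{4}$$
A single $X$, depending only on $n$ and $\gamma$, serves for all applications below.

**Case 1: $r>\mu$.** The body $B(\mu,3\xi,H-1+9\xi^2)$ has the same first two moments as $B_0$. Lemma 4 with $\alpha=\beta=0$ gives $G\in\Delta$. By (1) and (4),
$$R(G,r)\le n(3\xi+9\xi^2)+54n^2\xi^3+o(1)\le4n\xi=\frac1{25H}.$$
Together with (3), this proves (C).

**Case 2: $0<r\le\mu$.** Take $F$, $F^r$, $\beta$ and $x$ as in (B). If $x>r$, then $S_F>\bar p$ on $[0,x)$, so $x/6\le R(F,0)\le1/10$. Thus $x\le\mu$ in all cases. By (3) and Lemma 2(b), $\int_x^TS_{F^r}\ge1-2\xi-\mu=\xi$. Therefore
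$$S_{F^r}(x)\ge\xi/T,\qquad J_x(F^r)\ge\xi^2/T .$$
Apply Lemma 4 with $\alpha=0$, the measure $b\beta/|\beta|$, and the body $B(0,1,H+2b/(1-\tau))$. By (4),
$$S_G(0)\le\frac1{2b}+o(1)\le\frac\xi T,\qquad J_0(G)\le\frac{n^2}b+o(1)\le\frac{\xi^2}{2T}.$$
So (B) holds with $\kappa=\xi^2/(2T)$. By Proposition 1, zero is a maxmin price.

### 3.3 Uniqueness

Inequality (2) gives a strict loss if nearly worst-case distributions have substantial mass below the reserve. The following condition ensures that they do.

**Proposition 2.** *Suppose that (A)–(C) hold with $c=0$ and $\mu\le1$, and also:*

- *(D) For every measure $\alpha$ on $[0,1]$ with $|\alpha|\le1/2$, the functional $L(P)+\int P'd\alpha$ is represented by some $G$ with $S_G(0)\le\bar p$ and $R(G,0)\le1/20$.*

*Then zero is the unique maxmin price.*

**Proof.** Taking $\alpha=0$ gives $\underline R(0)\le1/20$. Fix $r\in(0,\mu]$ and put $\varepsilon=r/2$. Let $F\in\Delta$ satisfy $R(F,0)<\underline R(0)+\varepsilon/20$. We claim that $F(\varepsilon)\ge1/2$.

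Suppose not. Let $\tilde F$ replace each value $v\le1$ by $(v-\varepsilon)_+$ and leave larger values unchanged. This map is nondecreasing. Under $F$ we have $\Pr(v_{(2)}>\varepsilon)\ge1/4$ and $\Pr(v_{(2)}>1)\le R(F,0)\le1/10$. Hence
$$R(\tilde F,0)\le R(F,0)-3\varepsilon/20 .$$
Moreover, $\tilde F$ represents $L(P)-\int P'd\alpha_0$ for a measure $\alpha_0$ on $[0,1]$ of mass at most $\varepsilon$. Take $G$ from (D) with $\alpha=\alpha_0/(2\varepsilon)$, and put $\eta=2\varepsilon/(1+2\varepsilon)$. Then $(1-\eta)\tilde F+\eta G\in\Delta$.

For $p'\le\bar p$ we have $g((1-\eta)p+\eta p')\le g(p)+\eta g(p')$. This follows from monotonicity if $p\ge p'$ and from convexity otherwise. So at a zero reserve the mixture earns at most
$$R(\tilde F,0)+\eta R(G,0)\le R(F,0)-\varepsilon/20<\underline R(0),$$
a contradiction.

The claim and Lemma 2(c) give $|\beta|\ge r^2/16$. Letting $R(F,0)$ tend to $\underline R(0)$ in (2), we get
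$$\underline R(r)\le\underline R(0)-\frac{\kappa r^2}{r^2+16b}.$$
Prices above $\mu$ are excluded by (C). $\square$

To verify (D) in the example, apply Lemma 4 with $\beta=0$ and the body $B(0,s_1,s_2)$, where
$$s_1=1+\frac{|\alpha|}{1-\tau}\in[1,2],\qquad s_2=H+\frac{2\int v\,d\alpha}{1-\tau}\in[H,H+2].$$
By (4), $S_G(0)\le4/H+o(1)\le\bar p$ and $R(G,0)\le16n^2/H+o(1)\le1/20$. This completes the proof of part 1 of Theorem 1.

### 3.4 The matching upper bound

We now prove part 2. Write $\Pi=\Pi(F_0)$ and $u=\overline v/K^2$. Choose $\varepsilon\in(0,1/3)$ with $(1-\varepsilon)(1-3\varepsilon)>1/\gamma$. Constants $C$ in this subsection depend only on $n$ and $\varepsilon$.

Since $vS_{F_0}(v)\le\Pi\le\overline v$, we have $m\le\Pi(1+\ln(\overline v/\Pi))$. So $y=\overline v/\Pi$ satisfies $y\le h(1+\ln y)\le2h\sqrt y$. Thus $y\le4h^2$, and substituting this into the logarithm gives, for $h\ge2$,
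$$\overline v/\Pi\le6h\ln h.\tag{5}$$

We use Jackson's theorem (see DeVore and Lorentz, 1993). It states that for $N\ge4$, each $f\in C^4[-1,1]$ is uniformly within $C N^{-4}\max|f^{(4)}|$ of a polynomial of degree at most $N$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1-\varepsilon]$ and to $1$ on $[1,\infty)$. For $x>0$, the even function $f(t)=\chi(\overline vt^2/x)$ has $|f^{(4)}|\le C(\overline v/x)^2$. Apply the theorem with $N=2K$, take the even part of the polynomial, and substitute $v=\overline vt^2$. This gives a polynomial of degree at most $K$ within $Cu^2/x^2$ of $\chi(v/x)$ on $[0,\overline v]$. Since $\mathbf 1_{v>x}\le\chi(v/x)\le\mathbf 1_{v>(1-\varepsilon)x}$, every $F\in\Delta$ satisfies
$$S_F((1-\varepsilon)x)\ge S_{F_0}(x)-Cu^2/x^2 .$$
Both $g(p)$ and $1-(1-p)^n$ are increasing and $n$-Lipschitz. A change of variables in (1) therefore gives
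$$\underline R((1-\varepsilon)r)\ge(1-\varepsilon)\bigl(R(F_0,r)-Cu^2/r\bigr)\qquad(r>0).\tag{6}$$

Raising a reserve to $\varepsilon\Pi$ loses at most $\varepsilon\Pi$. So there is $r\ge\varepsilon\Pi$ with $R(F_0,r)\ge(1-2\varepsilon)\Pi$. If $K\ge C_2\sqrt{h\ln h}$, then (5) gives $u\le6\Pi/C_2^2$. For large $C_2$ it follows that $Cu^2/r\le\varepsilon\Pi$, and (6) yields
$$\underline R((1-\varepsilon)r)\ge(1-\varepsilon)(1-3\varepsilon)\Pi>\Pi/\gamma .$$
The last assertion of the theorem follows because $\underline R(r')\le R(F_0,0)+r'$ for every $r'\ge0$. $\square$

## 4 Known moments and no upper bound on values

### 4.1 The result

**Theorem 2 (Main result II).** *Let $I=[0,\infty)$, $n\ge2$, $0\le c<m$ and $\sigma>0$. There is a number $\Lambda$, depending only on $n$, $c/m$ and $\sigma/m$, with the following property. Suppose $m_0=1$, $m_1=m$, $m_2=m^2+\sigma^2$ and*
$$m_{k-1}m_{k+1}\ge\Lambda m_k^2\qquad\text{for all }k\ge2.\tag{7}$$
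*Then $(m_k)$ is the moment sequence of a distribution on $I$. For every $K\in\{2,3,\dots,\infty\}$, the valuation $c$ is a maxmin price for a seller who knows the first $K$ of these moments.*

### 4.2 The proof

We verify the conditions of Proposition 1. Normalize $m=1$, and now set
$$a=1-c,\qquad H=1+\sigma^2,\qquad\xi=\frac{10^7}\Lambda,\qquad T=\frac H\xi,\qquad\mu=1-2\xi,\qquad b=500H .$$
The proof works for every $\Lambda$ so large that
$$\xi\le\min\Bigl\{\frac a6,\frac\sigma{12n},\frac{\sigma^2}H\Bigr\},\qquad\frac{72n\xi^2H}{\sigma^2}<\rho:=\min\Bigl\{\frac a2,\frac{n^2a^3}{384H}\Bigr\}.\tag{8}$$
In particular, $\mu>c$ and $T\ge6$. Define $L$ on all polynomials by $L(v^k)=m_k$. The moments are nondecreasing in $k$, and (7) gives
$$m_k\ge\Lambda^{k-2}m_{k-1},\qquad m_k\ge H(\Lambda H)^{k-2}=H(10^7T)^{k-2}\qquad(k\ge3).\tag{9}$$

The next lemma is known, even with $4$ in place of $9$ (Katkova and Vishnyakova, 2006).

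**Lemma 5.** *A positive sequence $(s_k)_{k\ge0}$ with $s_{k-1}s_{k+1}\ge9s_k^2$ for all $k\ge1$ is the moment sequence of a measure on $[0,\infty)$.*

It lets Nature keep the part of a distribution below a point $x$ and rebuild the rest as a thin tail.

**Lemma 6.** *Let $0\le x\le6$. Let $\nu$ be a measure on $[0,x)$ with $|\nu|\le1$, and $\tilde\beta$ a measure on $[0,T]$ with $|\tilde\beta|\le b$. For $k\ge1$ and $P_k(v)=(v-x)^k$, put*
$$s_k=L(P_k)+\int P_k''\,d\tilde\beta-\int P_k\,d\nu .$$
*Suppose that $s_1\ge\xi$, $\ \xi H\le s_2\le1001H$, and $s_0:=9s_1^2/s_2\le1-|\nu|$. Then there is a distribution $G$ with $\mathbb E_GP=L(P)+\int P''d\tilde\beta$ for all polynomials $P$. It coincides with $\nu$ on $[0,x)$, and*
$$S_G(x)\le s_0,\qquad J_x(G)\le n^2s_0s_1 .$$

**Proof.** For $k\ge3$, the binomial formula and (9) give
$$|s_k-m_k|\le7^km_{k-1}+k^2bT^{k-2}+6^k\le\frac{7^k+500k^2+6^k}{10^{7(k-2)}}\,m_k\le\frac{m_k}{100}.$$
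We check the hypothesis of Lemma 5. For $k=1$ it is the definition of $s_0$. For $k=2$ and $k=3$,
$$s_1s_3\ge0.99\,\xi\Lambda H^2\ge9(1001H)^2\ge9s_2^2,\qquad s_2s_4\ge0.99\,\xi m_2m_4\ge0.99\cdot10^7m_3^2\ge9s_3^2 .$$
For $k\ge4$ it follows from (7). So some measure $\zeta$ on $[0,\infty)$ has moments $s_k$.

Let $G$ be the sum of $\nu$, the atom $(1-|\nu|-s_0)\delta_x$, and the translate of $\zeta$ by $x$. It has mass one and gives each $P_k$ the required expectation. On $[x,\infty)$, the function $S_G$ is at most $s_0$ and has integral $s_1$. The bound on $J_x(G)$ follows from $g(p)\le n^2p^2$. $\square$

#### 4.2.1 First step

Apply Lemma 6 with $x=\mu$ and $\nu=\tilde\beta=0$. Here $s_1=2\xi$ and $s_2=\sigma^2+4\xi^2$, so by (8) the hypotheses hold, with
$$s_0\le\frac{36\xi^2}{\sigma^2}\le\frac1{4n^2}.\tag{10}$$
Call the resulting distribution $G_1$. It has moments $m_k$, which proves the first assertion of the theorem. Also $R(G_1,c)\le\mu+2n^2s_0\xi\le1-\frac32\xi$, so we may take $\bar R=1-\xi$. Condition (A) holds because $\mathbb E_F[v\mathbf 1_{v>T}]\le H/T=\xi$ for $F\in\Delta$.

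**Lemma 7.** *Let $F$ be a distribution on $[0,\infty)$ with $\mathbb E_Fv^2\le H$. Let $x\ge0$ satisfy $S_F(x)\le\bar p$, and put $t=\int_x^\infty S_F$. Then $S_F(x)\ge t^2/H$ and $J_x(F)\ge n^2t^3/(48H)$.*

**Proof.** The first bound follows from $t\le\mathbb E_F[v\mathbf 1_{v>x}]\le\sqrt{HS_F(x)}$. For the second, assume $t>0$ and put $y=H/(2t)$. Since $(v-y)_+\le v^2/(4y)$, we have $\int_y^\infty S_F\le t/2$. So $\int_x^yS_F\ge t/2$, and hence $\int_x^yS_F^2\ge t^3/(2H)$. Now apply Lemma 1. $\square$

For $F\in\Delta$, let $x_F=\min\{v\ge c:S_F(v)\le\bar p\}$ and $t_F=\int_{x_F}^\infty S_F$. We have $\int_c^\infty S_F\ge a$, and $g(S_F)\ge\max\{S_F,1/6\}$ on $[c,x_F)$. Hence
$$R(F,c)-c\ge(a-t_F)_++\frac{n^2t_F^3}{48H},\qquad R(F,c)\ge\frac{x_F}6 .$$
Considering $t_F\le a/2$ and $t_F>a/2$ separately gives
$$\underline R(c)\ge c+\rho.\tag{11}$$
The same inequalities show that
$$R(F,c)\le\bar R\quad\Longrightarrow\quad t_F\ge\xi\ \text{ and }\ x_F\le6.\tag{12}$$

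#### 4.2.2 Second step

**Case 1: $c<r\le\mu$.** Take $F$, $F^r$, $\beta$ and $x$ as in (B), and put $t=\int_x^\infty S_{F^r}$. If $x=r$, then $t=1-r\ge2\xi$. If $x>r$, Lemma 2(b) shows that $1-q>\bar p$ and $S_F(r)>\bar p$, so $x=x_F$ and $t=t_F$. By (12), in both cases $t\ge\xi$ and $x\le6$.

Apply Lemma 6 with $\tilde\beta=b\beta/|\beta|$ and with $\nu$ the restriction of $F^r$ to $[0,x)$. By Lemma 2(c),
$$s_1=t,\qquad s_2=2b+2|\beta|+\mathbb E_{F^r}(v-x)_+^2\in[1000H,1001H].$$
The upper bound uses $2|\beta|+\mathbb E_{F^r}v^2=H$. By Lemma 7,
$$s_0\le\frac{9t^2}{1000H}\le S_{F^r}(x)\le1-|\nu| .$$
So the hypotheses of Lemma 6 hold, and the resulting $G$ has $S_G\le S_{F^r}$ on $[r,x]$. Moreover,
$$J_x(F^r)-J_x(G)\ge\Bigl(\frac1{48}-\frac9{1000}\Bigr)\frac{n^2t^3}H\ge\frac{n^2\xi^3}{100H}=:\kappa .$$
This proves (B).

**Case 2: $\mu<r\le H$.** Nature uses $G_1$. With $s_0$ as in (10), and using $2n\xi\le\sigma\le H$,
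$$R(G_1,r)-c\le nHs_0+2n^2s_0\xi\le2nHs_0\le\frac{72n\xi^2H}{\sigma^2}<\rho .$$

**Case 3: $r>H$.** Nature places almost all of the mean below the reserve. Put
$$t_0=t_1=\xi^3,\qquad t_2=\xi H,\qquad y=\frac{H-t_2}{1-t_1},\qquad w=\frac{1-t_1}y,$$
and $t_k=m_k-wy^k$ for $k\ge3$. Since $\xi H\le\sigma^2$, we have $1\le y\le H$ and $w\le1-t_0$. By (9), $0.99\,m_k\le t_k\le m_k$ for $k\ge3$.

The ratio $t_{k-1}t_{k+1}/t_k^2$ equals $H/\xi^2$ for $k=1$. It is at least $0.99\,\xi\Lambda$ for $k=2,3$, and at least $0.98\,\Lambda$ for $k\ge4$. By Lemma 5, some measure $\zeta$ has moments $t_k$. The distribution
$$G_2=\zeta+w\delta_y+(1-w-t_0)\delta_0$$
has moments $m_k$, and only $\zeta$ has mass above $r$. Hence
$$R(G_2,r)-c\le n\,\mathbb E_{G_2}[v\mathbf 1_{v>r}]\le n\xi^3<\rho .$$

By (11), Cases 2 and 3 prove (C). Proposition 1 now gives Theorem 2. $\square$

### 4.3 Uniqueness

**Proposition 3.** *In Theorem 2, let $\Lambda$ satisfy (8), and suppose $c=0$ and $\sigma\ge25nm$. Then zero is the unique maxmin price for every $K\in\{2,3,\dots,\infty\}$.*

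**Proof.** We verify (D), with $m=1$. For $k\ge1$ put $s_k=m_k+k\int v^{k-1}d\alpha$. Then $m_k\le s_k\le2m_k$ and $s_1\le3/2$. Put $s_0=9s_1^2/s_2\le81/(4H)\le\bar p$. By (7) and Lemma 5, some measure $\zeta$ has moments $s_k$. The distribution $G=\zeta+(1-s_0)\delta_0$ represents $L(P)+\int P'd\alpha$. It has $S_G(0)\le s_0$ and $R(G,0)\le n^2s_0s_1\le31n^2/H\le1/20$. Proposition 2 applies. $\square$

### 4.4 Example: lognormal values

Let $F_0$ be lognormal with $\operatorname{Var}(\ln v)=\lambda^2$, and put $\omega=e^{\lambda^2}$.

**Proposition 4.** *Suppose $\omega\ge10^{19}(1-c/m)^{-3}$ and the seller knows the first $K$ moments of $F_0$, where $2\le K\le\infty$.*

1. *If $2\le n\le10^{-9}\omega^{3/2}$, then $c$ is a maxmin price.*
2. *If $c=0$ and $2\le n\le\sqrt\omega/26$, then zero is the unique maxmin price.*

**Proof.** With $m=1$ we have $m_k=\omega^{k(k-1)/2}$. So (7) holds with $\Lambda=H=\omega$, and $\sigma^2=\omega-1\ge\omega/2$. Then $\xi=10^7/\omega$ satisfies the first inequality in (8). The left side of the second is at most $1.44\cdot10^{16}\,n/\omega^2$. This is below $n^2a^3/(384\omega)$ because $\omega a^3\ge10^{19}$. It is also at most $1.44\cdot10^7/\sqrt\omega<a/2$. Part 1 follows from Theorem 2. In part 2 these conditions still hold and $\sigma\ge25n$, so Proposition 3 applies. $\square$

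The reserve that this seller rejects is valuable. Take $c=0$ and $m=1$. Since $v_{(2)}\le\sum_{i<j}\sqrt{v_iv_j}$, we have $R(F_0,0)\le n^2\omega^{-1/4}$. The usual Gaussian tail bound gives $R(F_0,\sqrt\omega)\ge1/(3\lambda)$. For fixed $n$, the ratio of these revenues grows without bound in $\lambda$.

Theorem 2 also covers distributions close to textbook ones. Fix $n$, $c<1$ and $\varepsilon\in(0,1)$. Mix the uniform distribution on $[0,2]$ with the mean-one lognormal, giving the latter weight $\varepsilon/\omega$. For large $\omega$, the variance lies in $[1/3,1/3+\varepsilon]$. For all $k\ge3$, the moment $m_k$ lies between $\varepsilon\omega^{k(k-1)/2-1}$ and twice that number. So (7) holds with $\Lambda=\omega/4$. Once $\omega$ is large enough, $c$ is maxmin for a seller who knows every moment of this mixture.

## 5 Conclusion

The optimality of a reserve equal to the seller's valuation is not confined to one or two known moments. With unbounded values it can survive knowledge of all moments. With bounded values, $c=0$ and a fixed number of bidders, a seller may strictly prefer to forgo a valuable reserve when she knows order $\sqrt{h\ln h}$ moments, and this order cannot be improved.

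Several questions remain open.

- **Moderate dispersion.** We have not optimized the constants in Proposition 4. For $c=0$ they require a log-variance of about 44, far above the values used in applications. We do not know the smallest log-variance for which the conclusion holds.
- **Number of bidders.** The constants in both theorems depend on $n$. We make no claim about a fixed moment sequence as $n\to\infty$.
- **Positive valuation.** Theorem 1 assumes $c=0$. Its logarithm comes from reserves far below the mean, so the rate may differ when $c$ is comparable to $m$.
- **Other mechanisms.** Our results compare deterministic reserves. They do not imply that the auction is optimal when the seller can randomize or change the format.

## Appendix

**Proof of Lemma 1.** The number $g(p)$ is the probability of at least two successes in $n$ independent trials. Looking at one pair of trials gives $g(p)\ge p^2$, and a union bound gives $g(p)\le n^2p^2$. The derivative $g'(p)=n(n-1)p(1-p)^{n-2}$ lies in $[0,n]$. It increases on $[0,\bar p]$ and decreases on $[\bar p,1]$.

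For $p\le1/n$,
$$g(p)\ge\binom n2p^2\Bigl(1-\frac1n\Bigr)^{n-2}=\frac{n^2p^2}2\Bigl(1-\frac1n\Bigr)^{n-1}\ge\frac{n^2p^2}6 .$$
Hence $g\ge1/6$ on $[1/n,1]$. Since $\bar p\le2/n$, we get $g(p)\ge n^2p^2/24$ on $[0,\bar p]$.

It remains to show that $g(p)\ge p$ on $[\bar p,1]$. This is trivial for $n=2$. For $n\ge3$, the inequality $(1+\frac1{n-2})^{n-2}\ge2$ gives $1-g(\bar p)=2(1-\bar p)^{n-1}\le1-\bar p$. The claim follows from $g(1)=1$ and concavity. $\square$

**Proof of Lemma 3.** (a) Let $d=\lfloor K/2\rfloor$, so that $2d\le K\le3d$. Writing $v=\overline v\sin^2\theta$, take the Fejér kernel
$$D(v)=\frac{\sin^2d\theta}{d^2\sin^2\theta}=\prod_{j=1}^{d-1}\Bigl(1-\frac v{\overline v\sin^2(j\pi/d)}\Bigr).$$
The first expression gives $0\le D(v)\le\min\{1,\overline v/(d^2v)\}\le\min\{1,9u/v\}$. Since $\sum_{j=1}^{d-1}\sin^{-2}(j\pi/d)=(d^2-1)/3$, the reciprocals of the zeros of $D$ sum to at most $1/(12u)$. The product then gives the lower bound.

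(b) The polynomial $V(z)=\int_u^zPD^2$ has degree at most $2K$. Because $D(v)^2\le81u^2/v^2$ and $Z$ has density at least $u/v^2$,
$$|V|\le81u\,\mathbb E_Z|P|\quad\text{on }[u,\overline v].$$
We use Bernstein's growth inequality (see DeVore and Lorentz, 1993). A polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ has modulus at most $\max_\pm|w\pm\sqrt{w^2-1}|^N$ at any complex $w$.

The increasing affine map from $[u,\overline v]$ to $[-1,1]$ sends the disc $|z|\le2u$ into the disc $|w+1|\le8/K^2$. There $|w\pm\sqrt{w^2-1}|\le1+10/K$. Hence $|V(z)|\le81e^{20}u\,\mathbb E_Z|P|$ for $|z|\le2u$.

By Cauchy's estimate, $|PD^2|=|V'|\le81e^{20}\,\mathbb E_Z|P|$ on the disc $|z|\le u$. On that disc $|D|\ge11/12$, so $|P|$ is at most an absolute constant times $\mathbb E_Z|P|$. Cauchy's estimate on discs of radius $u/2$ centered in $[0,u/2]$ now gives the bound on $P'''$. $\square$

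**Proof of Lemma 5.** The sequence $\ln s_k-k^2\ln3$ is convex, so $s_{i+j}\le3^{-(i-j)^2}\sqrt{s_{2i}s_{2j}}$. Since $2\sum_{d\ge1}3^{-d^2}<1$, every finite Hankel matrix $(s_{i+j})$ is strictly diagonally dominant after symmetric rescaling to unit diagonal. It is therefore positive definite. The same argument applies to $(s_{i+j+1})$. By Stieltjes' theorem (see Schmüdgen, 2017), a sequence for which both families of matrices are positive semidefinite is the moment sequence of a measure on $[0,\infty)$. $\square$
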